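\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\plim}{plim}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mf}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Gm}{\boldsymbol{\Gamma}}

\begin{document}

\title{\bf Efficient and Exact Inference in Dynamic Spatiotemporal ARCH Models}
\author{Claude}
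\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic spatiotemporal ARCH models are estimated from log-squared outcomes, whose errors are far from normal. The best available GMM estimator nevertheless uses only linear and quadratic moment functions. We construct nonlinear moment functions that have mean exactly zero in the presence of regional and time fixed effects. They give an estimator that attains the semiparametric efficiency bound, which we derive, when the numbers of regions and periods grow at arbitrary relative rates. For normal ARCH errors, the asymptotic variance of every linear combination of the parameters falls by at least 42 percent relative to the best GMM estimator. For a fixed number of periods, we give an estimator that is never less precise than the optimal linear-quadratic GMM estimator, and strictly more precise for normal and Student errors. Finally, we obtain confidence regions that are valid at every sample size. With row-normalized weights, the underlying test is asymptotically equivalent to the efficient Wald test.
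\end{abstract}

\section{Introduction}

An autoregressive conditional heteroskedasticity (ARCH) model lets the volatility of a series respond to its own past (Engle, 1982). For outcomes recorded in $n$ regions over $T$ periods, Otto, Do\u{g}an and Ta\c{s}p{\i}nar (2022), henceforth ODT, let the log-volatility respond also to the current and past outcomes of neighbors, and they add regional and time fixed effects. Following Lee and Yu (2014), they use the generalized method of moments (GMM) with linear and quadratic moment functions. Their Theorem~1 gives asymptotic normality for finite and for large $T$, and their Theorem~2 gives the best estimator of this class for large $T$. The errors of the estimating equation, however, are logarithms of squares. They are strongly skewed even if the original errors are normal, so linear and quadratic functions recover only part of the information in the data.

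The obstacle to using other functions is the fixed effects. Estimating them inside a nonlinear score normally creates biases of orders $1/T$ and $1/n$, and the usual corrections restrict the relative growth of $n$ and $T$ (Fern\'andez-Val and Weidner, 2016). We use the fact that the law of the two-way within residuals is invariant under permutations of regions and of periods. As a result, one trace correction removes the whole bias of the moment function, whatever nonlinear function is applied to the residuals.

We obtain four results.
\begin{enumerate}
\item For large $n$ and $T$, with no condition on their ratio, we improve on the best GMM estimator of ODT. No error density is required (Theorem~\ref{t1}).
\item Under finite Fisher information, no regular estimator improves on ours (Theorem~\ref{t2}).
\item For fixed $T$, we improve on the optimal GMM estimator of ODT (Theorem~\ref{t3}).
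\item We give a test that is valid for all $n,T\ge2$. With row-normalized weights it is asymptotically equivalent to the efficient Wald test (Theorem~\ref{t4}).
\end{enumerate}

In the subsequent literature, Otto et al.\ (2023) compare the GMM estimator with Gaussian quasi-likelihood estimators, whose bias correction requires $n/T^3\to0$. The spatial dynamic panel estimators of Yang (2018), Kuersteiner and Prucha (2020) and Gupta et al.\ (2026) cover other specifications but remain linear-quadratic. So do the best moments of Jin et al.\ (2024). The closest results that use the shape of the error law concern cross-sections without fixed effects. Robinson (2010) constructs adaptive estimators when the spatial weights become uniformly small, Lee and Robinson (2020) treat pure spatial models, and Jin and Wang (2024) use parametric non-Gaussian pseudo-likelihoods. Hahn and Kuersteiner (2002) and Iwakura (2014) derive efficiency bounds for long panels without spatial interaction.

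We borrow several ideas. One-step adaptive estimation goes back to Stone (1975) and Bickel (1982), and our series estimator of the score follows Cox (1985) and Newey (1988). Dhaene and Jochmans (2016) and Yang (2018) recenter Gaussian profile scores. Honor\'e (1992) uses the symmetry of differenced errors in short panels. Our analysis of the permutation distribution follows Hoeffding (1952), and Guo et al.\ (2026) use row and column permutations for exact tests in static regressions.

Section~\ref{spec} sets out the model. Section~\ref{est} treats long panels, and Section~\ref{short} treats short panels and exact inference. Section~\ref{comp} evaluates the efficiency gain, and Section~\ref{conc} concludes. All theorems are proved in the Appendix.

\section{Model Specification}\label{spec}

Let $y_{it}=h_{it}^{1/2}\varepsilon_{it}$, where the $\varepsilon_{it}$ are i.i.d.\ and nonzero, and let $\mf Y_t$ have entries $\log y_{it}^2$. ODT specify the vector of log-volatilities as
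\[
\log\mf h_t=\sum_{l=1}^p\rho_{l0}\mf M_l\mf Y_t+\gamma_0\mf Y_{t-1}+\sum_{l=1}^p\delta_{l0}\mf M_l\mf Y_{t-1}+\mf X_t\bs\beta_0+\bs\mu+\alpha_t\mf 1_n .
\]
The $\mf M_l$ are known weights matrices, $\mf X_t$ is $n\times k$, and $\mf Y_0$ is observed. The parameter $\bt=(\bs\rho',\gamma,\bs\delta',\bs\beta')'$ has dimension $q=2p+1+k$. Put
\[
\mf S=\mf I_n-\sum_l\rho_{l0}\mf M_l,\qquad \mf A=\mf S^{-1}\Big(\gamma_0\mf I_n+\sum_l\delta_{l0}\mf M_l\Big),
\]
and let $\mf G_j=\mf M_j\mf S^{-1}$ for $j\le p$ and $\mf G_j=\mf 0$ for $p<j\le q$.

Let $u_{it}=\log\varepsilon_{it}^2-\E\log\varepsilon_{it}^2$, and absorb the subtracted constant in $\bs\mu$. Write $N=nT$ and $m=\min(n,T)\ge2$. Stacking the periods gives
\begin{equation}\label{model}
\mf Y=\R\bt_0+\mf F+\U,\qquad \mf F=\mf 1_T\otimes\bs\mu+\bs\alpha\otimes\mf 1_n .
\end{equation}
Column $j$ of $\R$ is $\R_j=\mf x_j+\mf W_j\mf Y$. Here $\mf x_j$ is a known function of $\mf Y_0$ and the $\mf X_t$, and $\mf W_j$ is $\mf I_T\otimes\mf M_l$, $\mf L\otimes\mf I_n$, $\mf L\otimes\mf M_l$ or $\mf 0$, where $\mf L$ is the $T\times T$ lag matrix. Define $\mathcal S(\bt)=\mf I_N-\sum_j\theta_j\mf W_j$ and $\B_j(\bt)=\mf W_j\mathcal S(\bt)^{-1}$. We omit the argument at $\bt_0$. With $\mf x=(\mf x_1,\dots,\mf x_q)$,
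\begin{equation}\label{red}
\R_j=\mf x_j+\B_j(\mf x\bt_0+\mf F+\U)=\E\R_j+\B_j\U .
\end{equation}
Block $(t,s)$ of $\mathcal S^{-1}$ is $\mf A^{t-s}\mf S^{-1}$ for $t\ge s$ and zero otherwise. Hence $\B_j$ is block lower triangular with diagonal blocks $\mf G_j$.

The sign $\varsigma_{it}$ of $\varepsilon_{it}$ is observed, and it can be informative when $\varepsilon_{it}$ is asymmetric. In Section~\ref{est} and in the test of Section~\ref{short}, a function of an error or residual may therefore depend on the sign in the same cell $(i,t)$. We write $\phi(u)$ for $\phi(u,\varsigma)$, apply functions to vectors entrywise, and use dots for derivatives in $u$.

For a matrix $\PP$, let $\|\PP\|_{rc}$ be its largest absolute row or column sum, and let $\PP^\circ$ be $\PP$ with its diagonal set to zero. We call $\PP$ \emph{UB} if $\|\PP\|_{rc}$ is bounded in $n$ and $T$. Fix $\epsilon\in(0,1]$. A nonrandom vector is \emph{moderate} if the average $(2+\epsilon)$th absolute power of its entries is bounded. A vector $\mf a+\PP\U$ is \emph{affine} if $\mf a$ is moderate and $\PP$ is nonrandom and UB.

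\section{The Estimation Approach}\label{est}

Let $\J_n=\mf I_n-\mf 1_n\mf 1_n'/n$ and $\J=\J_T\otimes\J_n$. The within residuals are $\mf e(\bt)=\J(\mf Y-\R\bt)$, so that $\mf e=\J\U$ at $\bt_0$. Let $\mf b_j(\bt)$ be the vector of diagonal entries of $\B_j(\bt)$, let $\mf d_j(\bt)$ be $\mf b_j(\bt)$ minus its mean, and put $\tau_j(\bt)=\tr(\J\B_j(\bt))/\tr\J$. For two functions $\phi$ and $\chi$, define $\mf g=(g_1,\dots,g_q)'$ by
\begin{align}
\mf z_j(\bt)&=\J\R_j-\Diag\big(\tau_j(\bt)\mf 1+\mf d_j(\bt)\big)\,\mf e(\bt),\nonumber\\
g_j(\bt;\phi,\chi)&=\phi(\mf e(\bt))'\mf z_j(\bt)+\mf d_j(\bt)'\chi(\mf e(\bt)).\label{mom}
\end{align}
Lemma~\ref{l1} shows that $\E\,\mf g(\bt_0;\phi,\chi)=\mf 0$ for all $n,T\ge2$.

We choose $\phi$ and $\chi$ from the data. Let $\Lambda(u)=1/(1+e^{-u})$. Let $\mathcal D_{1K}$ be spanned by $u$ and the functions $\Lambda^r$ and $\varsigma\Lambda^{r-1}$, $1\le r\le K$. Define $\mathcal D_{2K}$ in the same way with $u^2$ in place of $u$. For $K=\infty$ take the unions. Consider
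\[
\mathcal C_1(\phi)=2\E\dot\phi(u)-\var\phi(u),\qquad
\mathcal C_2(\chi)=2\E[u\dot\chi(u)]-\var\big(\chi(u)-u\,\E\dot\chi(u)\big),
\]
and let $\I_{1K}$ and $\I_{2K}$ be their suprema over $\mathcal D_{1K}$ and $\mathcal D_{2K}$.

Let $\tilde\bt$ be an initial estimator, and let $\hat\E$ denote averaging over the entries of $\mf e(\tilde\bt)$ and their signs. Write $[\phi]$ for the Euclidean norm of the coefficients of $\phi$. With $\hat\E$ in place of $\E$, let $\hat\phi\in\mathcal D_{1K_N}$ maximize $\mathcal C_1(\phi)-\lambda_N[\phi]^2$, and let $\hat\chi\in\mathcal D_{2K_N}$ maximize $\mathcal C_2(\chi)-\lambda_N[\chi]^2$. Each problem amounts to solving a linear system. Define the $q\times q$ matrices
\[
\HH_{1N}=\Big(\tfrac1n\tr(\mf G_j^{\circ\prime}\mf G_l^\circ)\Big),\qquad
\HH_{2N}=\Big(\tfrac1n\tr(\mf G_j^{\circ}\mf G_l^\circ)\Big),\qquad
\HH_{3N}=\Big(\tfrac1N\mf d_j'\mf d_l\Big).
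\]
With $\mf z=(\mf z_1,\dots,\mf z_q)$ and all matrices evaluated at $\tilde\bt$, our estimator is
\begin{equation}\label{estr}
\hat\bt=\tilde\bt+\frac1N\hat\Sg^{-1}\mf g(\tilde\bt;\hat\phi,\hat\chi),\qquad
\hat\Sg=\hat\E[\dot{\hat\phi}]\,\frac{\mf z'\mf z}{N}+\HH_{2N}+\hat\E[u\dot{\hat\chi}]\,\HH_{3N}.
\end{equation}
We study it under the following conditions.

\begin{assumption}\label{a1}
The pairs $(u_{it},\varsigma_{it})$ are i.i.d.\ with a fixed law, $\E u=0$, $\E u^2=\sigma^2$, $\var(u^2)>0$ and $\E|u|^{4+\epsilon}<\infty$.
\end{assumption}
\begin{assumption}\label{a2}
The matrices $\mf M_l$, $\mf S^{-1}$ and $\sum_{h\ge0}\mathrm{abs}(\mf A^h)$ exist and are UB, where $\mathrm{abs}$ acts entrywise.
\end{assumption}
\begin{assumption}\label{a3}
The vectors $\mf Y_0$, $\bs\mu$, $\bs\alpha$ and the stacked exogenous regressors are moderate.
\end{assumption}
\begin{assumption}\label{a4}
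Let $\bs\Xi$ have columns $\R_j-(\mf I_T\otimes\mf G_j)\U$. Then $\HH_0=\plim\bs\Xi'\J\bs\Xi/N$ exists and is positive definite, and $\HH_{rN}\to\HH_r$ for $r=1,2,3$.
\end{assumption}
\begin{assumption}\label{a5}
$\sqrt N(\tilde\bt-\bt_0)=O_p(1)$. Moreover, $K_N\to K\in\{0,1,\dots,\infty\}$, $0<\lambda_N\to0$, and $K_N+1/\lambda_N=o(m^a)$ for every $a>0$.
\end{assumption}

Assumptions~\ref{a1}--\ref{a3} correspond to Assumptions~1--5 of ODT, with $\mf Y_0$ treated as given. The matrix $\HH_0$ is their $\plim(\mf L_N,\mf Z_N)'\J_N(\mf L_N,\mf Z_N)/N$, which is positive definite under their Assumption~6. Any estimator from their Theorem~1 can serve as $\tilde\bt$. One admissible tuning is $K_N=1/\lambda_N=\lceil\log m\rceil$. Put
\[
\HH=\HH_0+\sigma^2\HH_1,\qquad \Sg_K=\I_{1K}\HH+\HH_2+\I_{2K}\HH_3 .
\]

\begin{thm}\label{t1}
Let Assumptions~\ref{a1}--\ref{a5} hold, and let $n,T\to\infty$ at arbitrary relative rates.
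\begin{enumerate}
\item If $\I_{1K}$ and $\I_{2K}$ are finite, then $\hat\Sg\xrightarrow{p}\Sg_K$ and
\[
\sqrt N(\hat\bt-\bt_0)\xrightarrow{d}N(\mf 0,\Sg_K^{-1}).
\]
Both are finite if $K<\infty$ and $u$ has no atoms.
\item If $\I_{1K}=\infty$, then $\sqrt N(\hat\bt-\bt_0)\xrightarrow{p}\mf 0$.
\item The precision matrix of the best GMM estimator in Theorem~2 of ODT is $\Sg_0$. In the case of part~1,
\[
\Sg_K-\Sg_0=(\I_{1K}-\sigma^{-2})\HH+\Big(\I_{2K}-\frac{4\sigma^4}{\var(u^2)}\Big)\HH_3
\]
is positive semidefinite. Unless $u$ is normal, $\I_{1K}>\sigma^{-2}$ for all large $K$, and the difference is then positive definite.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{pt1}.
\end{proof}

The exception in part~3 is a lognormal $|\varepsilon_{it}|$, so normal ARCH errors give a strict gain. We next ask whether any further gain is possible.

\begin{assumption}\label{a6}
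The pair $(u,\varsigma)$ has a density $f$ that is absolutely continuous in $u$, and $\psi_1=-\dot f/f$ satisfies $\E[(1+u^2)\psi_1^2]<\infty$.
\end{assumption}

Put $\kappa=\E[u\psi_1^2]/\E\psi_1^2$ and $\psi_2=(u-\kappa)\psi_1-1$. A \emph{local path} is a sequence of models \eqref{model} with parameter $\bt_N=\bt_0+\mf s/\sqrt N$, fixed effects $\mf F+\mf F_1/\sqrt N$, and errors $(1+\eta_N/\sqrt N)u^*_{it}$, where $(u^*,\varsigma)$ has density $f(1+\zeta/\sqrt N)$. Here $\mf F_1$ is moderate with $\J\mf F_1=\mf 0$, and $\eta_N$ is bounded. The function $\zeta$ has mean zero and a continuous derivative with compact support. The mean of $u^*$ can be absorbed in the fixed effects. An estimator is \emph{regular} if $\sqrt N$ times its deviation from $\bt_N$ has the same limit law along all local paths. It may use the $y_{it}$ in any way, including their signs.

\begin{thm}\label{t2}
Let Assumptions~\ref{a1}--\ref{a6} hold with $K=\infty$, and let $n,T\to\infty$ at arbitrary relative rates. Then
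\[
\Sg_\infty=\E[\psi_1^2]\,(\HH_0+\sigma^2\HH_1)+\HH_2+\E[\psi_2^2]\,\HH_3 ,
\]
and $\hat\bt$ is regular with limit law $N(\mf 0,\Sg_\infty^{-1})$. The limit law of every regular estimator is the convolution of $N(\mf 0,\Sg_\infty^{-1})$ with some probability law.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{pt2}.
\end{proof}

The bound does not impose $\E\varepsilon=0$. The least favorable paths have $\zeta=0$, so they preserve symmetry of $\varepsilon$. If $\varepsilon$ is symmetric and has a moment of order above two, the bound is therefore unchanged by requiring $\E\varepsilon=0$ and $\E\varepsilon^2=1$.

\section{Short Panels and Exact Inference}\label{short}

For fixed $T$, ODT use instrument matrices $\mf Q_t$ and UB matrices $\PP_l$ with $\tr(\J_n\PP_l)=0$. Without changing their moments, we take $\PP_l$ symmetric with $\PP_l=\J_n\PP_l\J_n$. We assume that the columns of $\mf Q_t$ are affine and involve only errors dated before $t$. This covers the instruments they suggest, namely $\mf Y_{t-1}$, the transformed regressors, and their spatial lags.

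Let $\omega_1,\omega_2,\dots$ be distinct and dense in $(0,\infty)$. Put $\phi_0(x)=x$, $\phi_r(x)=\sin(\omega_rx)$ and $w_t=\{(T-t)(T-t+1)\}^{-1/2}$. Let $\mf e_{i\cdot}$ collect the $T$ entries of $\mf e(\bt)$ for region $i$. Define $\mf o_i$ and $\mf v_i$ by
\[
o_{il}=P_{l,ii}\Big(\|\mf e_{i\cdot}\|^2-\frac1n\sum_j\|\mf e_{j\cdot}\|^2\Big),\qquad
v_{il}=\sum_{j\ne i}P_{l,ij}\,\mf e_{i\cdot}'\mf e_{j\cdot}.
\]
For a fixed finite $K$, let $\mf k_i$ stack the vectors
\[
\mf k_i(\phi_r)=\sum_{t<s}w_t\,(\J_n\mf Q_t)_{i\cdot}'\;\phi_r(e_{it}-e_{is}),\qquad r=0,\dots,K.
\]
The moment vector and its variance estimator are
\[
\bar{\mf g}(\bt)=\frac1n\sum_i\binom{\mf o_i+\mf v_i}{\mf k_i},\qquad
\hat{\bs\Omega}(\bt)=\frac1n\sum_i\left\{\binom{\mf o_i+2\mf v_i}{\mf k_i}^{\!\otimes2}-2\binom{\mf v_i}{\mf 0}^{\!\otimes2}\right\},
\]
where $\mf a^{\otimes2}=\mf a\mf a'$. For $K=0$, $n\bar{\mf g}$ is exactly the moment vector of ODT. Let $\hat{\mf D}(\bt)=-\partial\bar{\mf g}/\partial\bt'$, and evaluate all terms at $\tilde\bt$ in
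\[
\check\bt=\tilde\bt+(\hat{\mf D}'\hat{\bs\Omega}^{-1}\hat{\mf D})^{-1}\hat{\mf D}'\hat{\bs\Omega}^{-1}\bar{\mf g}.
\]

\begin{thm}\label{t3}
Let $T\ge2$ be fixed and $n\to\infty$. Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\sqrt n(\tilde\bt-\bt_0)=O_p(1)$. Suppose that $\hat{\mf D}(\bt_0)$ and $\hat{\bs\Omega}(\bt_0)$ have nonrandom probability limits $\mf D$ and $\bs\Omega$, that $\bs\Omega$ is nonsingular, and that the block of $\mf D$ belonging to $\phi_0$ has full column rank. Then
\[
\sqrt n(\check\bt-\bt_0)\xrightarrow{d}N(\mf 0,\bs\Upsilon_K^{-1}),\qquad \bs\Upsilon_K=\mf D'\bs\Omega^{-1}\mf D .
\]
The optimally weighted estimator in Theorem~1 of ODT has precision $\bs\Upsilon_0$, and $\bs\Upsilon_K-\bs\Upsilon_0$ is positive semidefinite. For $K$ above a threshold that depends only on the error law and the $\omega_r$, the following also hold.
\begin{enumerate}
\item If $u$ is not normal, the $\bs\beta$-block of $\bs\Upsilon_K-\bs\Upsilon_0$ is positive definite.
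\item If $\varepsilon$ is normal, or Student with $\nu>2$ degrees of freedom, $\bs\Upsilon_K-\bs\Upsilon_0$ is positive definite.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{pt3}.
\end{proof}

The rank condition is the one in Assumption~6 of ODT.

The invariance behind \eqref{mom} also gives inference without asymptotic approximation. Fix $\bt$ with $\mathcal S(\bt)$ invertible. For any residual vector $\mf e$ and sign vector $\bs\varsigma$, compute $\hat\phi$, $\hat\chi$, $\mf g$ and $\hat\Sg$ as in \eqref{estr}, with $\bt$ in place of $\tilde\bt$, $\mf e$ in place of $\mf e(\tilde\bt)$, and $\mf x_j+\B_j(\bt)(\mf x\bt+\mf e)$ in place of $\R_j$. Put $\mathcal T_{\bt}(\mf e,\bs\varsigma)=\mf g'\hat\Sg^{+}\mf g/N$, where $+$ denotes the Moore--Penrose inverse.

Let $\mathcal G$ be the group of Kronecker products of a $T\times T$ and an $n\times n$ permutation matrix. Draw $\Gm_1,\dots,\Gm_D$ uniformly from $\mathcal G$, independently of each other and of the data, and define
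\[
\mathsf p(\bt)=\frac{1+\#\{r:\mathcal T_{\bt}(\Gm_r\mf e(\bt),\Gm_r\bs\varsigma)\ge\mathcal T_{\bt}(\mf e(\bt),\bs\varsigma)\}}{1+D}.
\]

\begin{thm}\label{t4}
\begin{enumerate}
\item Let the $\varepsilon_{it}$ be i.i.d.\ and nonzero, and let $\mf S$ be invertible. For all $n,T\ge2$, $D\ge1$ and $a\in(0,1)$, the region $\{\bt:\mathsf p(\bt)>a\}$ covers $\bt_0$ with probability at least $1-a$.
\item Under the conditions of Theorem~\ref{t1}(1), if $\mf M_l\mf 1_n=\mf 1_n$ for all $l$ and $D\to\infty$, then
\[
\mathsf p(\bt_0)=1-F_q\big(N(\hat\bt-\bt_0)'\hat\Sg(\hat\bt-\bt_0)\big)+o_p(1),
\]
where $F_q$ is the $\chi^2_q$ distribution function. Under Assumption~\ref{a6} this also holds along every local path.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{pt4}.
\end{proof}

Part~1 needs no moment, stability or identification condition. By part~2, this guarantee costs no local power relative to the Wald test based on $\hat\bt$.

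\section{An Efficiency Comparison}\label{comp}

The matrices $\HH_1\pm\HH_2$ are positive semidefinite, since they are limits of Gram matrices of the $(\mf G_j^\circ\pm\mf G_j^{\circ\prime})/\sqrt{2n}$. With $r=\sigma^2\I_{1\infty}\ge1$, it follows that $r\HH_1+\HH_2\ge\frac{1+r}2(\HH_1+\HH_2)$. Hence, for all weights and regressors,
\begin{equation}\label{gain}
\Sg_\infty\ge c^*\Sg_0,\qquad c^*=\min\Big\{\frac{1+\sigma^2\I_{1\infty}}2,\ \frac{\I_{2\infty}}{\I_{20}}\Big\}.
\end{equation}

For Student errors, let $x$ be the logarithm of $t_\nu^2/\nu$. Then $\Lambda(x)$ has the $\mathrm{Beta}(\frac12,\frac\nu2)$ law and $\psi_1=\frac{\nu+1}2\Lambda(x)-\frac12$. Integration by parts gives $\I_{1\infty}=\E\dot\psi_1$, $\kappa=\E[u\dot\psi_1]/\E\dot\psi_1$ and $\I_{2\infty}=1+\E[(u-\kappa)^2\dot\psi_1]$. Weighting by $\dot\psi_1$ raises both beta parameters by one. With $\Psi$ the digamma function, we obtain
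\[
\sigma^2=\Psi^{(1)}(\tfrac12)+\Psi^{(1)}(\tfrac\nu2),\qquad
\I_{1\infty}=\frac{\nu}{2(\nu+3)},\qquad
\I_{2\infty}=1+\I_{1\infty}\Big(\sigma^2-4-\frac4{\nu^2}\Big).
\]
The fourth cumulant of $u$ is $\Psi^{(3)}(\frac12)+\Psi^{(3)}(\frac\nu2)$. For normal errors, the same calculation with a gamma law gives these formulas at $\nu=\infty$. The two error laws in the simulations of ODT give the following values.

\begin{center}
\begin{tabular}{lcccc}
\hline
$\varepsilon_{it}$ & $\sigma^2\I_{1\infty}$ & $\I_{20}$ & $\I_{2\infty}$ & $c^*$\\
\hline
$N(0,1)$ & $\pi^2/4=2.467$ & $0.667$ & $1.467$ & $1.734$\\
$t_3$ & $\pi^2/4-1=1.467$ & $0.822$ & $1.356$ & $1.234$\\
\hline
\end{tabular}
\end{center}

By \eqref{gain}, every asymptotic variance falls by at least 42 percent for normal errors and by at least 18 percent for $t_3$ errors. The block of the precision matrix for $(\gamma,\bs\delta,\bs\beta)$ is multiplied by exactly $\sigma^2\I_{1\infty}$.

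\section{Conclusion}\label{conc}

We have shown that the best linear-quadratic GMM estimator of the dynamic spatiotemporal ARCH model is inefficient, and we have given an estimator that attains the efficiency bound however $n$ and $T$ grow. Nonlinear moments also improve precision in short panels, and permutation invariance gives confidence regions that are valid in finite samples.

Three questions remain. For fixed $T$ we prove an improvement but no efficiency bound. The exact regions concern the whole vector $\bt$, so their projections on single coefficients are conservative. Finally, our efficiency comparisons are asymptotic, and the choice of $K_N$ and $\lambda_N$ in small samples calls for a simulation study.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Auxiliary Lemmas}

Cells $(i,t)$ are indexed by $b$ and $c$. We write $|\cdot|_r$ for the $L^r$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for constants. We use the Efron--Stein inequality (Steele, 1986): for a square-integrable function $V$ of independent variables, $\var V\le\frac12\sum_b|V-V^{(b)}|_2^2$, where $V^{(b)}$ uses an independent copy of variable $b$.

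Products of UB matrices are UB. A UB matrix is bounded on every $\ell^r$, so it preserves moderate vectors. By Assumption~\ref{a2} and a Neumann series, $\B_j(\bt)$ is UB uniformly near $\bt_0$, and $\partial\B_j/\partial\theta_l=\B_j\B_l$. Also, $|(\PP\U)_c|_4$ is at most $C$ times the Euclidean norm of row $c$ of $\PP$.

Call a UB matrix \emph{small} if its entries are uniformly $O(1/m)$. Its rows then have norm $O(m^{-1/2})$, and its products with UB matrices are small. The projection $\bs\Pi=\mf I-\J$ is small, with entries at most $2/m$ in absolute value. Thus $\tr(\J\PP)/\tr\J=\tr(\PP)/N+O(1/m)$ for UB $\PP$.

Put $\mf a_j=\J\E\R_j$ and $\mf z_j^\circ=\mf a_j+\B_j^\circ\U$. By \eqref{red},
\begin{equation}\label{facts}
\mf z_j=\mf z_j^\circ+(\text{small})\U,\qquad \J\R_j=\mf z_j^\circ+\Diag(\mf b_j)\U+(\text{small})\U .
\end{equation}
Since $\mf b_j$ is constant over time, $\J\mf b_j=\J\mf d_j=\mf 0$. Therefore
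\begin{equation}\label{orth}
\mf a_j'\mf b_l=\mf a_j'\mf d_l=\mf 1'\mf a_j=\mf 1'\mf d_j=\mf 1'\mf z_j=0,\qquad \mf d_j'\mf b_l=\mf d_j'\mf d_l .
\end{equation}

\begin{lemma}\label{l1}
Let $\mf a$ and $\PP$ be nonrandom, let $\phi(e_c)$ be square integrable, and let $\chi(e_c)$ be integrable. Then
\[
\E[\phi(\mf e)'\J(\mf a+\PP\U)]=\frac{\tr(\J\PP)}{\tr\J}\,\E[\phi(\mf e)'\mf e],
\]
and $\E\,\mf g(\bt_0;\phi,\chi)=\mf 0$.
\end{lemma}
\begin{proof}
Every $\Gm\in\mathcal G$ commutes with $\J$ and preserves the law of $(\U,\bs\varsigma)$. Hence all pairs $(e_c,\varsigma_c)$ have the same law, and $\J\E\phi(\mf e)=\mf 0$. Entry $(b,c)$ of $\mf V=\E[\U\phi(\mf e)']$ depends only on whether $b$ and $c$ share a region and whether they share a period. So $\mf V$ is a linear combination of $\mf I$, $\mf I_T\otimes\mf 1\mf 1'$, $\mf 1\mf 1'\otimes\mf I_n$ and $\mf 1\mf 1'$. It follows that $\mf V\J=v\J$ for a scalar $v$, and $\E[\phi(\mf e)'\J\PP\U]=v\tr(\J\PP)$. Taking $\PP=\mf I$ identifies $v$. The second claim follows from \eqref{red} and $\mf 1'\mf d_j=0$.
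\end{proof}

\begin{lemma}\label{l2}
Let $(\xi_c,\zeta_c)$ be i.i.d.\ with $\E\xi^2$, $\E\zeta^2$ and $\E\xi^2\zeta^2$ at most $C$. Then $\var(\bs\xi'\PP\bs\zeta)\le CN\|\PP\|_{rc}^2$. If $\xi$ and $\zeta$ are centered, then $\var(\bs\xi'\PP\bs\zeta)\le C\|\PP\|_F^2$ and
\[
\cov(\bs\xi'\PP_1^\circ\bs\zeta,\bs\xi'\PP_2^\circ\bs\zeta)=\E\xi^2\,\E\zeta^2\tr(\PP_1^{\circ\prime}\PP_2^\circ)+(\E\xi\zeta)^2\tr(\PP_1^\circ\PP_2^\circ).
\]
The last identity needs only second moments.
\end{lemma}
\begin{proof}
For centered variables, $\xi_c\zeta_b$ is uncorrelated with every other term except $\xi_b\zeta_c$. This gives the last two claims. For the first, center the variables and note that $\|\PP\|_F^2$, $\|\PP\mf 1\|^2$ and $\|\PP'\mf 1\|^2$ are at most $N\|\PP\|_{rc}^2$.
\end{proof}

The next lemma is a vector version of the limit theorem of Kelejian and Prucha (2001).

\begin{lemma}\label{l3}
Let $\bs\xi_1,\dots,\bs\xi_N$ be i.i.d.\ centered vectors with a fixed law and finite variance, and let $V=\sum_c\bs\xi_c'(\mf a_c+\sum_{b<c}\mf C_{cb}\bs\xi_b)$. Suppose that $\sum_c\|\mf a_c\|^2=O(N)$, $\max_c\|\mf a_c\|=o(\sqrt N)$, and the matrix $(\|\mf C_{cb}\|)$ is UB. If $\var V/N\to v$, then $V/\sqrt N\xrightarrow{d}N(0,v)$.
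\end{lemma}
\begin{proof}
Replacing $\bs\xi_c$ by a bounded centered function of it at $L^2$ distance $a$ changes $V/\sqrt N$ by $O(a)$ in $L^2$. It therefore suffices to treat bounded $\bs\xi_c$, along subsequences on which the variance converges. The summands are then martingale differences that are uniformly $o(\sqrt N)$. The sum of their conditional variances has mean $\var V$. Replacing $\bs\xi_b$ changes this sum by at most $C\sum_c\|\mf C_{cb}\|(1+\|\mf a_c\|)$, so its variance is $O(N)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary~3.1) applies.
\end{proof}

\begin{lemma}\label{l4}
Let $c$ index cells, or regions if $T$ is fixed, and let $\bs\xi_c$ collect the errors and signs in $c$. Let $\mf z$ and $\mf z^*$ be affine, with $z_c$ and $z_c^*$ not involving $\bs\xi_c$. Then $V=N^{-1}\sum_cF(\bs\xi_c)z_cz_c^*$ satisfies $\var V\le C|F|_2^2N^{-\epsilon/(2+\epsilon)}$. For a fixed integrable $F$, $V-\E V=o_p(1)$.
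\end{lemma}
\begin{proof}
Put $\bar a_c=1+|\E z_c|+|\E z_c^*|$. Replacing $\bs\xi_b$ changes summand $b$ by at most $C|F|_2\bar a_b^2$ in $L^2$. It changes summand $c\neq b$ by at most $C|F|_2p_{cb}\bar a_c$, where $(p_{cb})$ is UB. Hence $\var V\le C|F|_2^2N^{-2}\sum_c\bar a_c^4$. Now use $\sum_c\bar a_c^2\le CN$ and $\max_c\bar a_c\le CN^{1/(2+\epsilon)}$. Since $|V|_1\le C|F|_1$, truncation gives the second claim.
\end{proof}

The last lemma controls the effect of estimating the fixed effects. A variance bound suffices, because Lemma~\ref{l1} deals with the mean.

\begin{lemma}\label{l5}
Let $\mf z=\mf a+\PP\U$ be affine with $\max_c|P_{cc}|\le C/m$, and let $|\dot\phi|,|\ddot\phi|\le1$. Then
\[
\var\Big(\{\phi(\mf e)-\phi(\U)\}'\mf z+\E[\dot\phi]\,\mf a'\bs\Pi\U\Big)\le CN/m .
\]
\end{lemma}
\begin{proof}
Put $\mf w=\bs\Pi\U$, $\zeta_c=\dot\phi(u_c)-\E\dot\phi$ and $\varrho_c=\phi(u_c-w_c)-\phi(u_c)+\dot\phi(u_c)w_c$. The variable in the lemma equals
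\[
\mf z'\bs\varrho-\bs\zeta'\Diag(\mf a)\bs\Pi\U-\E[\dot\phi]\,\U'\PP'\bs\Pi\U-\sum_{c,b,b'}P_{cb}\Pi_{cb'}\zeta_cu_bu_{b'} .
\]
The matrices in the second and third terms have squared Frobenius norm $O(N/m)$, so Lemma~\ref{l2} bounds their variances.

In the fourth term, a product with three distinct indices is correlated only with products on the same three indices. These products contribute a variance of at most $C\sum P_{cb}^2\Pi_{cb'}^2\le CN/m$. The cases $b=c$, $b'=c\ne b$ and $b=b'\ne c$ are bilinear forms in $(\zeta u,u)$, $(\zeta u,u)$ and $(\zeta,u^2)$. Their matrices have $\|\cdot\|_{rc}=O(1/m)$, so Lemma~\ref{l2} applies again.

For $\mf z'\bs\varrho$, replace cell $b$ by an independent copy and mark the new values with stars. The change is $(\mf z^*-\mf z)'\bs\varrho^*+\mf z'(\bs\varrho^*-\bs\varrho)$. Put $\bar a_c=1+|a_c|$ and $\xi=|u_b|+|u_b^*|$. We have $|\varrho_c|\le2|w_c|$, $|w_c|_4\le Cm^{-1/2}$ and $|z_c|_4\le C\bar a_c$. Therefore
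\[
|(\mf z^*-\mf z)'\bs\varrho^*|_2+|z_b(\varrho_b^*-\varrho_b)|_2\le Cm^{-1/2}\bar a_b .
\]
For $c\ne b$, let $z_c^-$ and $w_c^-$ be the values at $u_b=0$. They are independent of $\xi$. Since $|\partial\varrho_c/\partial w_c|\le\min(2,|w_c|)$,
\[
|z_c(\varrho_c^*-\varrho_c)|\le|\Pi_{cb}|\Big\{|z_c^-|\,\xi\,(|w_c^-|+2\xi/m)+2|P_{cb}|\xi^2\Big\}.
\]
The right side has $L^2$ norm at most $C|\Pi_{cb}|(m^{-1/2}\bar a_c+|P_{cb}|)$. The total change thus has norm at most $Cm^{-1/2}(\bar a_b+\sum_c|\Pi_{cb}|\bar a_c)$. The squares of these bounds sum to $O(N/m)$, and the Efron--Stein inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{pt1}

Call a term \emph{negligible} if it is $O_p(m^{-a})$ for some $a>0$. Put $\bar K=K_N+1$. Multiplication by powers of $\bar K/\lambda_N$ preserves negligibility.

In Steps~1 and~2, one of $\phi$ and $\chi$ is a spanning function and the other is zero. Except for $u^2$, these functions have first and second derivatives bounded by $C\bar K^2$. Our bounds are either moment bounds or pathwise bounds common to all these functions, so they can be summed over them.

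Write $\tilde\phi=\phi-\E\phi$ and $\tilde\chi=\chi-\E\chi-u\E\dot\chi$, and define
\[
\ell_j(\phi,\chi)=\tilde\phi(\U)'\mf z_j^\circ+\mf d_j'\tilde\chi(\U),\qquad
\HH_N=\Big(\tfrac1N\E\,\mf z_j^{\circ\prime}\mf z_l^\circ\Big).
\]
Block triangularity gives $\tr(\B_j^\circ\B_l^\circ)=T\tr(\mf G_j^\circ\mf G_l^\circ)$. By Lemma~\ref{l2} and \eqref{orth},
\begin{equation}\label{varl}
N^{-1}\var\bs\ell=\E[\tilde\phi^2]\HH_N+(\E[u\phi])^2\HH_{2N}+\E[\tilde\chi^2]\HH_{3N}.
\end{equation}
Let $\B_j^<=\B_j-\mf I_T\otimes\mf G_j$. By Lemma~\ref{l2}, $\bs\Xi_j'\J\bs\Xi_l=\mf a_j'\mf a_l+\sigma^2\tr(\B_j^{<\prime}\B_l^<)+o_p(N)$. The two parts of $\B_j^\circ=\B_j^<+\mf I_T\otimes\mf G_j^\circ$ occupy different blocks, so $\HH_N\to\HH$.

\medskip\noindent\emph{Step 1: the moments at $\bt_0$.} We claim that
\begin{equation}\label{s1}
|g_j(\bt_0;\phi,\chi)-\ell_j(\phi,\chi)|_2\le C\bar K^2(N/m)^{1/2}.
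\end{equation}
The difference has mean zero by Lemma~\ref{l1}, so we bound its variance. Lemma~\ref{l5} and $\bs\Pi\mf a_j=\mf 0$ allow us to replace $\phi(\mf e)'\mf z_j$ by $\phi(\U)'\mf z_j$, which equals $\tilde\phi(\U)'\mf z_j$ by \eqref{orth}. By \eqref{facts} and Lemma~\ref{l2}, we may then replace $\mf z_j$ by $\mf z_j^\circ$. For bounded $\chi$, apply Lemma~\ref{l5} with $\mf z=\mf d_j=\bs\Pi\mf d_j$. For $\chi=u^2$, apply Lemma~\ref{l2} to the small matrix $\J\Diag(\mf d_j)\J-\Diag(\mf d_j)$. This proves \eqref{s1}.

\medskip\noindent\emph{Step 2: the derivative.} Put $t_{jc}=\tau_j+d_{jc}$ and $\partial_l=\partial/\partial\theta_l$. Then
\[
-\partial_lg_j=\sum_c\Big[\big\{\dot\phi(e_c)z_{jc}-t_{jc}\phi(e_c)+d_{jc}\dot\chi(e_c)\big\}(\J\R_l)_c+(\partial_lt_{jc})e_c\phi(e_c)-(\partial_ld_{jc})\chi(e_c)\Big].
\]
At $\bt_0$, replace $e_c$, $z_{jc}$, $(\J\R_l)_c$, $t_{jc}$ and $\partial_lt_{jc}$ by $u_c$, $z_{jc}^\circ$, $z_{lc}^\circ+b_{lc}u_c$, $b_{jc}$ and $(\B_j\B_l)_{cc}$, respectively. Each replacement error is $O(m^{-1/2})$ in $L^4$. Summand $c$ therefore changes by at most $C\bar K^2m^{-1/2}(1+|a_{jc}|+|a_{lc}|)^2$ in $L^1$.

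By Lemma~\ref{l4}, the resulting average differs negligibly from its mean. To compute the mean, use \eqref{orth}, $\sum_c\partial_ld_{jc}=0$, and the independence of $(z_{jc}^\circ,z_{lc}^\circ)$ from cell $c$. We find that $-N^{-1}\partial\mf g/\partial\bt'$ differs negligibly from
\[
\mf D_N(\phi,\chi)=\E[\dot\phi]\HH_N+\E[u\phi]\HH_{2N}+\E[u\dot\chi]\HH_{3N}.
\]

Let $\xi_c=1+|e_c|+\sum_j|(\J\R_j)_c|$. Then $\sum_c\E\xi_c^{2+\epsilon}\le CN$, so $N^{-1/2}\max_c\xi_c$ is negligible. Near $\bt_0$, the second derivatives of $g_j$ are bounded by $C\bar K^2\sum_c\xi_c^3$. Taylor's theorem and \eqref{s1} now give
\begin{equation}\label{s2}
N^{-1/2}\mf g(\tilde\bt;\phi,\chi)=N^{-1/2}\bs\ell(\phi,\chi)-\mf D_N(\phi,\chi)\sqrt N(\tilde\bt-\bt_0)+\text{negligible}.
\end{equation}
Moreover, $\|\mf z_j(\tilde\bt)-\mf z_j\|=O_p(1)$. Hence $\mf z(\tilde\bt)'\mf z(\tilde\bt)/N-\HH_N$ is negligible by \eqref{facts} and Lemma~\ref{l4}. Evaluating $\HH_{2N}$ and $\HH_{3N}$ at $\tilde\bt$ changes them by $O_p(N^{-1/2})$.

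\medskip\noindent\emph{Step 3: the estimated functions.} Let $\phi_N$ and $\chi_N$ maximize the penalized population criteria. The coefficients of the empirical quadratic criteria are polynomials in averages $\hat\E F$, where
\[
|F(x)|\le C\bar K^C(1+x^4),\qquad |F(x)-F(y)|\le C\bar K^C(1+|x|+|y|)^3|x-y|.
\]
Since $\|\mf e(\tilde\bt)-\mf e\|=O_p(1)$, we have $N^{-1}\sum_c(e_c(\tilde\bt)-u_c)^4=O_p(m^{-2})$. By H\"older's inequality, $\hat\E F-N^{-1}\sum_cF(u_c)$ is negligible. By the inequality of von Bahr and Esseen (1965) with exponent $1+\epsilon/4$, so is $N^{-1}\sum_cF(u_c)-\E F$. The penalized Gram matrices have inverses of norm at most $1/\lambda_N$. Hence $[\hat\phi-\phi_N]$ and $[\hat\chi-\chi_N]$ are negligible, while $[\phi_N]+[\chi_N]\le C\bar K^C/\lambda_N$.

Let $I_1$ and $I_2$ be the penalized population maxima. The penalty on any fixed function tends to zero, so $I_1\to\I_{1K}$ and $I_2\to\I_{2K}$. The first-order conditions, in the directions $\phi_N$, $\chi_N$ and $u$, give
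\begin{gather}
I_1=\E\dot\phi_N=\E\tilde\phi_N^2+\lambda_N[\phi_N]^2,\qquad
I_2=\E[u\dot\chi_N]=\E\tilde\chi_N^2+\lambda_N[\chi_N]^2,\nonumber\\
|1-\E[u\phi_N]|\le\lambda_N[\phi_N]\le(\lambda_NI_1)^{1/2}.\label{foc}
\end{gather}
Put $\bar\Sg=I_1\HH_N+\HH_{2N}+I_2\HH_{3N}$. Then $\hat\Sg-\bar\Sg$ is negligible. By \eqref{s2} and linearity in $(\phi,\chi)$,
\begin{equation}\label{s3}
\hat\Sg\sqrt N(\hat\bt-\bt_0)=N^{-1/2}\bs\ell(\phi_N,\chi_N)+O_p\big((\lambda_NI_1)^{1/2}\big)+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 4: parts 1 and 2.} Suppose that $\I_{1K}<\infty$. Then $(\E\dot\phi)^2\le\I_{1K}\E\tilde\phi^2$ on $\mathcal D_{1K}$. By the Riesz theorem, there is a $\psi_{1K}$ in the $L^2$ closure of the $\tilde\phi$ such that $\E\dot\phi=\E[\psi_{1K}\tilde\phi]$. Thus
\[
\mathcal C_1(\phi)=|\psi_{1K}|_2^2-|\tilde\phi-\psi_{1K}|_2^2 .
\]
It follows that $|\psi_{1K}|_2^2=\I_{1K}$ and $|\tilde\phi_N-\psi_{1K}|_2^2\le\I_{1K}-I_1\to0$. Also $\E[u\psi_{1K}]=1$. In the same way, if $\I_{2K}<\infty$, then $\tilde\chi_N$ converges in $L^2$ to the representer $\psi_{2K}$ of $\E[u\dot\chi]$, and $|\psi_{2K}|_2^2=\I_{2K}$.

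Since $\I_{1K}\ge\I_{10}=\sigma^{-2}$ and $\HH_1+\HH_2\ge\mf 0$, the matrix $\Sg_K$ is positive definite. By Lemma~\ref{l2}, \eqref{s3} becomes
\begin{equation}\label{lin}
\sqrt N(\hat\bt-\bt_0)=\Sg_K^{-1}N^{-1/2}\bs\ell^*+o_p(1),\qquad
\ell_j^*=\psi_{1K}(\U)'\mf z_j^\circ+\mf d_j'\psi_{2K}(\U).
\end{equation}
Asymptotic normality follows from \eqref{varl} and Lemma~\ref{l3}, with $\bs\xi_c=(u_c,\psi_{1K}(u_c),\psi_{2K}(u_c))'$.

If $u$ has no atoms, analyticity shows that $\tilde\phi=0$ a.s.\ implies $\dot\phi=0$ a.s. Likewise, $\tilde\chi=0$ a.s.\ implies that $\dot\chi$ is a.s.\ constant, and so $\E[u\dot\chi]=0$. In finite dimension both criteria are therefore bounded above. This proves part~1.

If $\I_{1K}=\infty$, then eventually $\bar\Sg\ge C^{-1}I_1\mf I_q+I_2\HH_{3N}$. By \eqref{varl} and \eqref{foc}, $N^{-1}\var\bs\ell(\phi_N,\chi_N)\le C\bar\Sg$. Hence \eqref{s3} gives $\sqrt N(\hat\bt-\bt_0)=O_p(I_1^{-1/2})$, which proves part~2.

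\medskip\noindent\emph{Step 5: part 3.} Direct maximization gives $\I_{10}=\sigma^{-2}$ and $\I_{20}=4\sigma^4/\var(u^2)$. The precision matrix in Theorem~2 of ODT is $\sigma^{-2}\HH_0$ plus the limit of the matrix with entries $n^{-1}\tr\{\mf G_l'\J_n(\PP_j^*+\PP_j^{*\prime})\J_n\}$. Here
\[
\PP_j^*=\mf G_j-\frac{\tr(\mf G_j\J_n)}{n-1}\J_n+c_n\Big(\Diag(\J_n\mf G_j\J_n)-\frac{\tr(\mf G_j\J_n)}n\mf I_n\Big),
\]
and their constant satisfies $1+c_n\to\I_{20}/2$. Up to a matrix of bounded Frobenius norm, $\J_n\PP_j^*\J_n$ equals $\mf G_j^\circ$ plus $1+c_n$ times the centered diagonal part of $\mf G_j$. The limit is therefore $\HH_1+\HH_2+\I_{20}\HH_3$, and their precision matrix is $\Sg_0$. The difference $\Sg_K-\Sg_0$ is positive semidefinite because the spaces increase with $K$.

Suppose that $\I_{1K}=\sigma^{-2}$ for all finite $K$. Then $u/\sigma^2$ maximizes $\mathcal C_1$ on each $\mathcal D_{1K}$, so $\sigma^2\E\dot\phi=\E[u\phi]$ for every polynomial $\phi$ in $\Lambda$. Polynomials are dense in $C^1[0,1]$, so the identity extends to all compactly supported $C^1$ functions. This is Stein's characterization of $N(0,\sigma^2)$. \qed

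\section{Proof of Theorem~\ref{t2}}\label{pt2}

\emph{Step 1: the representers.} Integration by parts gives $\E\dot\phi=\E[\phi\psi_1]$ and $\E[u\dot\chi]=\E[\chi(u\psi_1-1)]$. In particular, $\E\psi_1=\E[u^2\psi_1]=0$ and $\E[u\psi_1]=1$. Polynomials in $(\Lambda(u),\varsigma)$ are dense in $L^2$, so $\psi_{1\infty}=\psi_1$.

The map $\chi\mapsto\tilde\chi=\chi-\E\chi-u\E[\chi\psi_1]$ is continuous from $L^2$ onto $\{1,\psi_1\}^\perp$. This space contains $\psi_2$, and $\E[u\dot\chi]=\E[\tilde\chi\psi_2]$. Thus $\psi_{2\infty}=\psi_2$. This gives the formula for $\Sg_\infty$ and the expansion \eqref{lin}.

\medskip\noindent\emph{Step 2: the likelihood ratio.} We adapt Le Cam's square-root expansion to simultaneous equations. Fix a local path and put
\[
\epsilon_N=\frac1{\sqrt N+\eta_N},\quad \mf a=\sum_js_j\E\R_j+\mf F_1,\quad \B=\sum_js_j\B_j+\eta_N\mf I,\quad \mf z=\mf a+\B^\circ\U .
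\]
Regard $\U$ as a function of the data. The errors of the path are then $\U^*=\U-\epsilon_N(\mf a+\B\U)$. For $\mf y\in\mathbb R^3$ with small $y_2$ and $y_3$, define the density
\[
f_{\mf y}(x)=(1-y_2)\,\{f(1+y_3\zeta)\}\big((1-y_2)x-y_1\big).
\]
Let $\mf y_c=(\epsilon_Nz_c,\epsilon_NB_{cc},N^{-1/2})'$, which is independent of cell $c$, and let $W_c=2\{(f_{\mf y_c}/f)^{1/2}(u_c)-1\}$. The log-likelihood ratio is
\[
\log\frac{\det(\mf I-\epsilon_N\B)}{\prod_c(1-\epsilon_NB_{cc})}+2\sum_c\log(1+W_c/2).
\]
Since $\B$ is UB, the first term is $-\frac12\epsilon_N^2\tr(\B^\circ\B^\circ)+o(1)$.

By Assumption~\ref{a6}, $\sqrt f$ is absolutely continuous, and its derivative times $1+|x|$ is square integrable. Translations and dilations are continuous in $L^2$. Hence $\mf y\mapsto\sqrt{f_{\mf y}}$ is continuously differentiable in $L^2$, with derivative $\frac12\sqrt f\,\mf v$ at zero, where $\mf v=(\psi_1,u\psi_1-1,\zeta)'$. Its derivative in $y_1$ has bounded norm. So $r_{\mf y}=2(\sqrt{f_{\mf y}}-\sqrt f)-\mf y'\mf v\sqrt f$ satisfies
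\begin{equation}\label{mod}
\|r_{\mf y}\|_{L^2}\le\|\mf y\|\,\varpi(\|\mf y\|),\qquad
\|r_{\mf y}-r_{\mf y^*}\|_{L^2}\le|y_1-y_1^*|\,\varpi(\|\mf y\|+\|\mf y^*\|)
\end{equation}
when $\mf y$ and $\mf y^*$ differ only in the first coordinate. Here $\varpi$ is bounded and tends to zero at zero.

Let $S_c=\mf y_c'\mf v(u_c)$ and $\varrho_c=W_c-S_c$, and let $\E_c$ integrate out cell $c$. We have $\sum_c(\E\|\mf y_c\|^4)^{1/2}=O(1)$ and $\max_c\E\|\mf y_c\|^2\to0$. By \eqref{mod} and the Cauchy--Schwarz inequality, $\sum_c\E\varrho_c^2\to0$ and
\[
\sum_c\E_cW_c=-\sum_c\big\|\sqrt{f_{\mf y_c}}-\sqrt f\big\|_{L^2}^2=-\frac14\sum_c\E_cS_c^2+o_p(1).
\]
The $\E_c$ are commuting orthogonal projections. For $b\ne c$, the covariance of $\varrho_c-\E_c\varrho_c$ and $\varrho_b-\E_b\varrho_b$ is therefore at most $|\varrho_c-\E_b\varrho_c|_2\,|\varrho_b-\E_c\varrho_b|_2$. Hence
\[
\Big|\sum_c(\varrho_c-\E_c\varrho_c)\Big|_2^2\le\sum_c\E\varrho_c^2+\sum_{b\ne c}|\varrho_c-\E_b\varrho_c|_2^2 .
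\]
Replacing cell $b$ changes only the first coordinate of $\mf y_c$, by $\epsilon_NB_{cb}(u_b^*-u_b)$. By \eqref{mod}, the last sum is $o(N^{-1})\|\B\|_F^2=o(1)$.

By Lemma~\ref{l4}, both $\sum_cS_c^2$ and $\sum_c\E_cS_c^2$ equal $\sum_c\E S_c^2+o_p(1)$. The variables $NS_c^2/(1+a_c^2)$ are uniformly integrable, so Lindeberg's condition holds and $\max_c|S_c|=o_p(1)$. Hence $\max_c|W_c|=o_p(1)$ and $\sum_cW_c^2=\sum_cS_c^2+o_p(1)$.

Put $\Delta_N=\sum_cS_c$. By Lemma~\ref{l2}, $\var\Delta_N=\sum_c\E S_c^2+\epsilon_N^2\tr(\B^\circ\B^\circ)$. Expanding the logarithms shows that the log-likelihood ratio is
\[
\Delta_N-\tfrac12\var\Delta_N+o_p(1).
\]

\medskip\noindent\emph{Step 3: regularity and the bound.} Let $\mf d=\sum_js_j\mf d_j$ and $\bar b=\tr(\B)/N$. Up to a term that is $o(\sqrt N)$ in $L^2$,
\[
\sqrt N\Delta_N=\mf s'\bs\ell^*+\psi_1(\U)'(\bs\Pi\mf a+\kappa\mf d)+\sum_c\big\{\bar b\,(u_c\psi_1(u_c)-1)+\zeta(u_c)\big\}.
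\]
The last two terms are uncorrelated with $\bs\ell^*$, by \eqref{orth}, $\bs\Pi\mf a_j=\mf 0$ and $\E[\psi_1\psi_2]=0$. Consider any subsequence on which the bounded sequence $\var\Delta_N$ converges. By Lemma~\ref{l3}, $(N^{-1/2}\bs\ell^*,\Delta_N)$ is asymptotically normal with cross-covariance $\Sg_\infty\mf s$. Le Cam's first and third lemmas and \eqref{lin} give contiguity, and $\sqrt N(\hat\bt-\bt_N)\xrightarrow{d}N(\mf 0,\Sg_\infty^{-1})$ along the path. So $\hat\bt$ is regular.

Now choose $\mf F_1=-\bs\Pi\sum_js_j\E\R_j-\kappa\mf d$, $\eta_N=-\sum_js_j\tr(\B_j)/N$ and $\zeta=0$. The last two terms vanish. The resulting family, indexed by $\mf s$, has log-likelihood ratio $N^{-1/2}\mf s'\bs\ell^*-\frac12\mf s'\Sg_\infty\mf s+o_p(1)$. It is thus locally asymptotically normal with information $\Sg_\infty$. In such a family the limit law of a regular estimator has $N(\mf 0,\Sg_\infty^{-1})$ as a convolution factor (van der Vaart and Wellner, 1996, Theorem~3.11.2). \qed

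\section{Proof of Theorem~\ref{t3}}\label{pt3}

\emph{Step 1: asymptotic normality.} Fix $t<s$ and $\phi$ in the span of the $\phi_r$. Let $\bs\Delta=\U_t-\U_s$ have cross-sectional mean $\bar\Delta$. Since $\phi$ is odd, $\E\phi(\Delta_i)=0$. Put $\bar{\mf Q}_t=\J_n\E\mf Q_t+\mf Q_t-\E\mf Q_t$. Its rows differ from those of $\J_n\mf Q_t$ by a common $O_p(n^{-1/2})$ vector. Since $\mf Q_t$ is independent of $\bs\Delta$, we have $\mf Q_t'\J_n\dot\phi(\bs\Delta)=O_p(\sqrt n)$. Hence
\[
\mf Q_t'\J_n\phi(\J_n\bs\Delta)=\mf Q_t'\J_n\{\phi(\bs\Delta)-\bar\Delta\,\dot\phi(\bs\Delta)\}+O_p(1)=\bar{\mf Q}_t'\phi(\bs\Delta)+O_p(1).
\]
Let $\mf o_i^0$, $\mf v_i^0$ and $\mf k_i^0$ use $\J_T\U_{i\cdot}$, $\bar{\mf Q}_t$ and $(T-1)\sigma^2$ in place of $\mf e_{i\cdot}$, $\J_n\mf Q_t$ and $n^{-1}\sum_j\|\mf e_{j\cdot}\|^2$. These replacements change $n\bar{\mf g}(\bt_0)$ by $O_p(1)$. The resulting leading term has the form in Lemma~\ref{l3}, indexed by regions. The vector $\bs\xi_i$ consists of the centered variables $u_{it}$, $\|\J_T\U_{i\cdot}\|^2$, $\phi_r(u_{it}-u_{is})$ and $u_{it'}\phi_r(u_{it}-u_{is})$ for $t'<t<s$.

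We compute the variance of the leading term. Consider a product of summands of $\mf k_i^0$ and $\mf k_j^0$ with $i\ne j$. The factor $\phi_r$ with the weakly later first date is centered and independent of all the other factors. So $\mf k_i^0$ and $\mf k_j^0$ are uncorrelated. Similarly, $\mf k_i^0$ is uncorrelated with every term of the quadratic moments that does not involve region $i$. The terms that do involve region $i$ sum to $\mf o_i^0+2\mf v_i^0$. Finally, $\E[\mf o_i^0\mf v_i^{0\prime}]=\mf 0$, and the quadratic moments have variance $\sum_i\E\{(\mf o_i^0)^{\otimes2}+2(\mf v_i^0)^{\otimes2}\}$. The variance of the leading term is thus $n$ times the mean of $\hat{\bs\Omega}$ computed from $\mf o_i^0$, $\mf v_i^0$ and $\mf k_i^0$.

Now let $\bt-\bt_0=O_p(n^{-1/2})$. Replace $\bt$ by $\bt_0$, and replace the cross-sectional means in the summands by their expectations. This changes $\mf o_i$, $\mf v_i$ and $\mf k_i$ by at most $O_p(n^{-1/2})\xi_i^2$, and summand $i$ of $\hat{\mf D}$ by at most $O_p(n^{-1/2})\xi_i^3$, uniformly in $i$. Here $\xi_i$ is one plus a UB combination of the absolute entries of $\U$, $\R$ and the $\mf Q_t$. Thus $\sum_i\xi_i^2=O_p(n)$ and $\max_i\xi_i=o_p(\sqrt n)$, so $\hat{\mf D}$ and $\hat{\bs\Omega}$ change by $o_p(1)$.

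After the replacement, separate the own-region part of each affine factor. Every entry is then a finite sum of averages covered by Lemma~\ref{l4}. Hence $\hat{\mf D}(\bt)\xrightarrow{p}\mf D$, $\hat{\bs\Omega}(\bt)\xrightarrow{p}\bs\Omega$ and $\sqrt n\,\bar{\mf g}(\bt_0)\xrightarrow{d}N(\mf 0,\bs\Omega)$. A mean value expansion gives the limit law of $\check\bt$. Using linear combinations of the moments cannot raise the optimal precision, so $\bs\Upsilon_K\ge\bs\Upsilon_0$.

\medskip\noindent\emph{Step 2: the gain.} For independent copies $u_1$ and $u_2$ of $u$, put $\Delta=u_1-u_2$ and
\[
L_0(\phi)=\E\dot\phi(\Delta),\qquad L_1(\phi)=\E[\Delta\phi(\Delta)],\qquad L_2(\phi)=\E[(u_1+u_2)\dot\phi(\Delta)].
\]
Let $\phi\neq0$ lie in the span of $\phi_0,\dots,\phi_K$ and satisfy $L_1(\phi)=0$. By antisymmetry, $\phi(\Delta)$ is orthogonal to $1$, $u_1$, $u_2$, $u_1u_2$ and $u_1^2+u_2^2$. As a function of $(u_{it},u_{is})$, the leading term of each moment of ODT is a combination of these five functions. It is therefore uncorrelated with $\sum_i\mf k_i^0(\phi)$. Let $\mf D(\phi)$ and $\bs\Omega(\phi)$ be the limiting derivative and variance matrices of this last moment. Then
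\[
\bs\Upsilon_K\ge\bs\Upsilon_0+\mf D(\phi)'\bs\Omega(\phi)^{-1}\mf D(\phi).
\]
In $R_{j,it}-R_{j,is}$, separate the terms in $u_{it}$ and $u_{is}$ from the rest. Since $\E[u_1\dot\phi(\Delta)]=\E[u_2\dot\phi(\Delta)]=L_2(\phi)/2$, we obtain
\[
\mf D(\phi)=L_0(\phi)\mf D(\phi_0)+\lim L_2(\phi)\mf E_n .
\]
The matrices $\mf E_n$ are bounded, and their $\bs\beta$-columns vanish because the exogenous regressors are nonrandom.

For part~1, take $\phi(x)=\sin(\omega x)-cx$, with $c$ chosen so that $L_1(\phi)=0$. With $\varphi(\omega)=\E\cos(\omega\Delta)$, we have $L_0(\phi)=\omega\varphi(\omega)+\dot\varphi(\omega)/(2\sigma^2)$. If this vanishes at every $\omega_r$, it vanishes identically and $\Delta$ is normal. Then $u$ is normal by Cram\'er's theorem. Otherwise, for some $\omega_r$ the $\bs\beta$-columns of $\mf D(\phi)$ have full rank.

For part~2, it suffices to show that the vectors $(L_0,L_1,L_2)(\phi_r)$ span $\mathbb R^3$. Some $\phi$ then has $(L_0,L_1,L_2)=(1,0,0)$, so that $\mf D(\phi)=\mf D(\phi_0)$. Suppose that $c_0L_0+c_1L_1+c_2L_2$ vanishes at every $\phi_r$. By analytic continuation it vanishes at $\sinh(\omega x)$ for $|\omega|<\frac12$. With $C(\omega)=\log\E e^{\omega u}$, this says
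\[
c_0\omega+(c_1+c_2\omega)\dot C(\omega)-(c_1-c_2\omega)\dot C(-\omega)=0 .
\]
Up to a constant, $\dot C(\omega)=\Psi(\frac12+\omega)-\Psi(\frac\nu2-\omega)$, and the second term is absent for normal errors. The identity extends meromorphically. The residue at $\omega=\frac12$ gives $c_2=2c_1$. The residue at $\omega=\frac32$ gives $3c_2=2c_1$, except for $\nu=3$, where it gives $c_1=0$. In all cases $c_0=c_1=c_2=0$. \qed

\section{Proof of Theorem~\ref{t4}}\label{pt4}

\emph{Part 1.} The vector $\mf e(\bt_0)$ is $\J$ times the vector of the $\log\varepsilon_{it}^2$. Hence the law of $(\mf e,\bs\varsigma)$ is invariant under $\mathcal G$. For an independent uniform $\Gm_0$, the matrices $\Gm_0,\Gm_1\Gm_0,\dots,\Gm_D\Gm_0$ are i.i.d. So the $D+1$ values of $\mathcal T_{\bt_0}$ are exchangeable, and $\Pr(\mathsf p(\bt_0)\le a)\le a$.

\medskip\noindent\emph{Part 2.} At $\bt_0$, the test uses $\mf z_j-\J\B_j(\mf F+\bs\Pi\U)$ in place of $\mf z_j$. With row-normalized weights, $\B_j$ preserves the space of vectors $\bs\alpha\otimes\mf 1_n$, which $\J$ annihilates. Let $\bs\mu^*=\sum_{h\ge0}\mf A^h\mf S^{-1}\bs\mu$. Outside the first period, $\mathcal S(\mf 1_T\otimes\bs\mu^*)$ equals $\mf 1_T\otimes\bs\mu$, and $\mf W_j(\mf 1_T\otimes\bs\mu^*)$ is constant over time. Thus $\|\J\B_j\mf F\|^2=O(n)=O(N/m)$.

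The matrix $\J\B_j\bs\Pi$ is small and has trace zero. The change in $\hat\Sg$ is therefore negligible. For each spanning function $\phi$, the change $\phi(\mf e)'\J\B_j(\mf F+\bs\Pi\U)$ in $g_j$ has mean zero by Lemma~\ref{l1}. By Lemmas~\ref{l5} and~\ref{l2} and $\J\mf 1=\mf 0$, its variance is at most $C\bar K^4N/m$. Appendix~\ref{pt1}, applied with $\tilde\bt=\bt_0$, now gives
\begin{equation}\label{stat}
\mathcal T_{\bt_0}(\mf e,\bs\varsigma)=N^{-1}\bs\ell^{*\prime}\Sg_K^{-1}\bs\ell^*+o_p(1).
\end{equation}
By \eqref{lin}, the Wald statistic has the same expansion. By invariance, \eqref{stat} also holds for $(\Gm_r\mf e,\Gm_r\bs\varsigma)$, with $\bs\ell^*$ replaced by its value $\bs\ell^*_{(r)}$ at $(\Gm_r\U,\Gm_r\bs\varsigma)$.

Condition on $\Gm_1$ and $\Gm_2$, and put $\Gm=\Gm_1\Gm_2'$, which is uniform on $\mathcal G$. The covariances between $\bs\ell^*_{(1)}$ and $\bs\ell^*_{(2)}$ are fixed linear combinations of two kinds of terms.

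The first kind is $\mf a'\Gm\mf b$, where $\mf a$ and $\mf b$ have sum zero and squared norm $O(N)$. The matrix $\E[\Gm\mf b\mf b'\Gm']$ is invariant under $\mathcal G$, annihilates $\mf 1$ and has trace $\|\mf b\|^2$. It is thus a nonnegative combination of mutually orthogonal projections of ranks $n-1$, $T-1$ and $(n-1)(T-1)$. Hence $\E(\mf a'\Gm\mf b)^2\le CN^2/m$.

The second kind is $\tr(\PP_1^\circ\Gm\PP_2^\circ\Gm')$, with $\PP_1$ and $\PP_2$ UB. The orbit of an ordered pair of distinct cells has at least $N(m-1)$ elements. So each entry of $\Gm\PP_2^\circ\Gm'$ has mean absolute value $O(1/m)$, and the trace is $O_p(N/m)$.

Both kinds are $o_p(N)$. Apply Lemma~\ref{l3} conditionally, along subsequences on which this convergence is almost sure. It shows that the first two permuted statistics converge jointly to independent $\chi^2_q$ variables. At each point, the empirical distribution function of the $D$ permuted statistics therefore has mean tending to $F_q$ and variance tending to zero. Since $F_q$ is continuous, the convergence is uniform in probability. Together with \eqref{stat}, this proves the expansion of $\mathsf p(\bt_0)$. It extends to local paths by the contiguity shown in Appendix~\ref{pt2}. \qed

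\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bickel, P.~J. (1982). On adaptive estimation. \emph{Annals of Statistics}, 10:647--671.
\item Cox, D.~D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Annals of the Institute of Statistical Mathematics}, 37:271--288.
\item Dhaene, G. and Jochmans, K. (2016). Likelihood inference in an autoregression with fixed effects. \emph{Econometric Theory}, 32:1178--1215.
\item Engle, R.~F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica}, 50:987--1007.
\item Fern\'andez-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics}, 192:291--312.
\item Guo, W., Toulis, P., and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.
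\item Gupta, A., Qu, X., and Zhang, J. (2026). Semi-nonparametric estimation of spatial dynamic panel data models with nonparametric spatial weights. arXiv:2606.24266.
\item Hahn, J. and Kuersteiner, G. (2002). Asymptotically unbiased inference for a dynamic panel model with fixed effects when both $n$ and $T$ are large. \emph{Econometrica}, 70:1639--1657.
\item Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Honor\'e, B.~E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. \emph{Econometrica}, 60:533--565.
\item Iwakura, H. (2014). Deriving the information bounds for nonlinear panel data models with fixed effects. KIER Discussion Paper 886, Kyoto University.
\item Jin, F., Lee, L.-f., and Yang, K. (2024). Best linear and quadratic moments for spatial econometric models with an application to spatial interdependence patterns of employment growth in US counties. \emph{Journal of Applied Econometrics}, 39.
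\item Jin, F. and Wang, Y. (2024). Consistent non-Gaussian pseudo maximum likelihood estimators of spatial autoregressive models. \emph{Econometric Theory}, 40.
\item Kelejian, H.~H. and Prucha, I.~R. (2001). On the asymptotic distribution of the Moran $I$ test statistic with applications. \emph{Journal of Econometrics}, 104:219--257.
\item Kuersteiner, G.~M. and Prucha, I.~R. (2020). Dynamic spatial panel models: Networks, common shocks, and sequential exogeneity. \emph{Econometrica}, 88:2109--2146.
\item Lee, J. and Robinson, P.~M. (2020). Adaptive inference on pure spatial models. \emph{Journal of Econometrics}, 216:375--393.
\item Lee, L.-f. and Yu, J. (2014). Efficient GMM estimation of spatial dynamic panel data models with fixed effects. \emph{Journal of Econometrics}, 180:174--197.
\item Newey, W.~K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{Journal of Econometrics}, 38:301--339.
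\item Otto, P., Do\u{g}an, O., and Ta\c{s}p{\i}nar, S. (2022). Dynamic spatiotemporal ARCH models. arXiv:2202.13856.
\item Otto, P., Do\u{g}an, O., and Ta\c{s}p{\i}nar, S. (2023). Dynamic spatiotemporal ARCH models: Small and large sample results. arXiv:2312.05898.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics}, 23:169--192.
\item Robinson, P.~M. (2010). Efficient estimation of the semiparametric spatial autoregressive model. \emph{Journal of Econometrics}, 157:6--17.
\item Steele, J.~M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics}, 14:753--758.
\item Stone, C.~J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics}, 3:267--284.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
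\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36:299--303.
\item Yang, Z. (2018). Unified M-estimation of fixed-effects spatial dynamic models with short panels. \emph{Journal of Econometrics}, 205:423--447.
\end{list}

\end{document}
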